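\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ors}{\mathrm{ORBSDE}}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem*{defin}{Definition}
\newtheorem{rem}[ex]{Remark}
\theoremstyle{plain}
\newtheorem{tw}[ex]{Theorem}
\newtheorem{lm}[ex]{Lemma}
\newtheorem{wn}[ex]{Corollary}
\newtheorem{stw}[ex]{Proposition}
\numberwithin{equation}{section}

\title{Systems of BSDEs with oblique reflection\\ and non-integrable running losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems of backward stochastic differential equations with oblique
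reflection and an upper barrier, on a general filtered space and under a
Mokobodzki-type condition. The generator is a running loss which does not depend
on the solution and need not be integrable in any mode. We measure it by the least
total loss $\Lambda$ of a manager who knows the future. For deterministic
switching costs bounded above and away from zero, a solution exists if and only if
$E\Lambda<\infty$. If a switch at level $y$ costs $c(1+y^-)^\alpha$ with
$0<\alpha<1$, we determine exactly which tail bounds on $\Lambda$ guarantee
existence. For $\alpha=1$, under a moment assumption on the other data, we find
the smallest order of a moment of $\Lambda$ which does so. It is explicit, and
equals $4$ for two modes. The counterexamples have Brownian filtration, zero
terminal value and zero barrier.
\end{abstract}

\section{Introduction and notation}\label{sec1}

This paper asks how far below $L^1$ one can go in the existence theory for systems
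of backward stochastic differential equations (BSDEs) with oblique reflection and
an upper barrier. For $T>0$ and $d\ge2$ we consider the system
\begin{equation}\label{eq.sys}
\begin{cases}
Y^j_t=\xi^j-\int_t^T\ell^j_s\,ds+\int_t^TdV^j_s+\int_t^TdK^j_s-\int_t^TdA^j_s
-\int_t^TdM^j_s,\smallskip\\
H^j_t(Y_t)\le Y^j_t\le U^j_t,\smallskip\\
\int_0^T(Y^j_{s-}-H^j_s(Y_{s-}))\,dK^j_s=\int_0^T(U^j_{s-}-Y^j_{s-})\,dA^j_s=0,
\end{cases}
\end{equation}
where $t\in[0,T]$ and $j=1,\dots,d$. The unknowns are a process $Y$ of class D, a
local martingale $M$ and increasing processes $K,A$. The data $\xi,V,H,U$ are as
in Topolewski \cite{Top}: $\xi$ and the variation of $V$ are integrable, the
deterministic function $H$ is continuous and increasing in $y$, and $H(U),U$
satisfy a Mokobodzki-type condition. Of the running loss $\ell\ge0$ we only assume
that $\int_0^T\ell^j_s\,ds<\infty$ a.s.

Such a system describes a plant with $d$ modes of production. Mode $j$ loses money
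at rate $\ell^j$, the function $H$ encodes the costs of switching, and $U$ caps the
profit. Staying in any one mode may have infinite expected cost, although a manager
who switches in time does well. A natural integrability condition should therefore
take switching into account. Our reference costs are given, for $c>0$ and
$0\le\alpha\le1$, by
\begin{equation}\label{eq.H}
H^j(y)=\max_{k\ne j}h(y^k),\qquad h(x)=x-c(1+x^-)^\alpha .
\end{equation}
They are constant for $\alpha=0$. For $\alpha=1$ they are proportional to one plus
the outstanding loss. Let $\Lambda(\omega)$ be one plus the least total loss,
switching costs included, of a manager who knows the path $\ell(\omega)$ in advance
(see Section \ref{sec2}). This random variable does not involve the filtration. We
ask how integrable it has to be for \eqref{eq.sys} to have a solution.

Systems with oblique reflection, Brownian filtration and $L^2$-data were studied in
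\cite{CR,HZ,HT}, and with an upper barrier by Tang, Zhong and Koo \cite{TZK}.
Klimsiak \cite{Kl} treated general filtrations and $L^1$-data without upper
barrier, and Topolewski \cite{Top} added the barrier. These works allow generators
which depend on the solution. For a generator of the form $-\ell$, however, all of
them require at least that $E\int_0^T\ell^j_s\,ds<\infty$ for every $j$. We know of
no sharp existence condition for \eqref{eq.sys} beyond this range.

We find three different answers. First, if the switching costs lie between two
positive constants, then \eqref{eq.sys} has a solution if and only if
$E\Lambda<\infty$, with $\Lambda$ computed for $\alpha=0$ (Theorem \ref{tw.iff}).
Second, for \eqref{eq.H} with $0<\alpha<1$ a solution exists if
\begin{equation}\label{eq.I}
I_\alpha(\Lambda):=\int_1^\infty P(\Lambda>x)^{1-\alpha}x^{-\alpha}\,dx<\infty .
\end{equation}
Third, for \eqref{eq.H} with $\alpha=1$ a solution exists if
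$E\Lambda^{p_*}<\infty$, where
\begin{equation}\label{eq.p}
p_*=(1+\sqrt\kappa\,)^2,\qquad
\kappa=\frac1{\log(1+c)}\sum_{k=1}^{d-1}\log\Big(1+\frac ck\Big),
\end{equation}
provided that $\xi^-$, $\sup_tU^-_t$ and the variation of $V$ have moments of order
$\sqrt{p_*}$. The last two statements are contained in Theorem \ref{tw.ex}. Note
that $p_*=4$ for $d=2$ and every $c$, and that $p_*=(1+\sqrt{\log_2d}\,)^2$ for
$c=1$.

Our main result, Theorem \ref{tw.main}, shows that these two conditions cannot be
improved, even for a Brownian filtration and $\xi=0$, $V=0$, $U=0$. Every tail bound
violating \eqref{eq.I} is satisfied by the variable $\Lambda$ of some system without
solution. For $\alpha=1$ there is a system without solution such that
$E\Lambda^p<\infty$ for all $p<p_*$. As a consequence, for each $\alpha\in(0,1]$ the
same data can be solvable in one filtration and unsolvable in another. This does not
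happen for integrable losses, or for $\alpha=0$, as long as the Mokobodzki-type
condition holds in both filtrations.

Comparisons with a player who knows the future go back to the prophet inequalities
of Krengel and Sucheston \cite{KS}. Several of our tools come from the theory of
online algorithms. The division of time into phases and the random choice of an
unmarked mode are due to Borodin, Linial and Saks \cite{BLS}; see also Fiat et al.\
\cite{F}, whose lower bound for paging suggested the random sets of Section
\ref{sec4}. For $\alpha=0$ the comparability of the two optimal costs is in essence
a result of \cite{BLS}, and our contribution in that case is the passage to
\eqref{eq.sys}. Geometric thresholds, and the constant $4$, are familiar from the
doubling method \cite{CK}. The iteration in Lemma \ref{lm.comp} follows Hanouzet and
Joly \cite{HJ}. To our knowledge, the thresholds \eqref{eq.I} and \eqref{eq.p} are
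new for $\alpha>0$. We do not discuss uniqueness.

Section \ref{sec2} collects some scalar estimates and defines $\Lambda$. The
existence theorems are proved in Section \ref{sec3}, and the counterexamples are
constructed in Section \ref{sec4}.

{\bf Notation.} The filtration $\Fb=\{\F_t\}_{t\in[0,T]}$ on $(\Omega,\F,P)$ is
right-continuous and complete. Increasing processes are adapted, c\`adl\`ag and
start from $0$. Local martingales are localized by sequences $\{\eta_k\}$ with
$P(\eta_k=T)\to1$. We write $Z\in\Sc$ if $Z_0$ is $\F_0$-measurable and $Z-Z_0$ is
the sum of a local martingale and an increasing process. The symbol $\int_s^t$
means $\int_{(s,t]}$, and $|V|_t$ is the sum of the variations of the components of
$V$ on $[0,t]$. Vectors are compared componentwise, $\one=(1,\dots,1)$ and
$\inf\emptyset=\infty$. The letter $C$ denotes finite constants which may change
from line to line.

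\section{One-dimensional estimates and the pathwise loss}\label{sec2}

All our comparison arguments rest on the following standard fact.

\begin{lm}\label{lm.tan}
Let $Z$ be an adapted c\`adl\`ag process with $Z^+$ of class {\em D}. Let $L,J$ be
increasing processes such that $Z+L+J\in\Sc$ and
$\int_0^T\ind{\{Z_{s-}>0\}}\,dJ_s=0$. Then for all stopping times
$\sigma\le\tau\le T$,
\[
Z^+_\sigma\le E(Z^+_\tau+L_\tau-L_\sigma\,|\,\F_\sigma).
\]
In particular, if $L=0$ and $Z_T\le0$, then $Z\le0$.
\end{lm}
\begin{proof}
By the Meyer--Tanaka formula \cite[Section IV.7]{Pr}, there is a local martingale
$\widetilde M$ such that for $t\le t'$,
\[
Z^+_{t'}-Z^+_t\ge\int_t^{t'}\ind{\{Z_{s-}>0\}}\,dZ_s
\ge-(L_{t'}-L_t)+\widetilde M_{t'}-\widetilde M_t .
\]
If $\{\eta_k\}$ localizes $\widetilde M$, then
$Z^+_\sigma\le E(Z^+_{\tau\wedge\eta_k}+L_\tau-L_\sigma|\F_\sigma)$ on
$\{\eta_k\ge\sigma\}$. Since $Z^+$ is of class D, we may let $k\to\infty$.
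\end{proof}

From now on $c>0$ and $\alpha\in[0,1]$ are fixed. We put
\[
\gamma(w)=1-h(1-w)=w+cw^\alpha,\qquad w\ge1,
\]
and write $\gamma^n$ for the $n$-th iterate of $\gamma$. A \emph{loss process} is a
progressively measurable $[0,\infty)^d$-valued process $\ell$ such that
$L^j_t=\int_0^t\ell^j_s\,ds$ is a.s.\ finite for all $j$ and $t\le T$.

\begin{defin}
A \emph{schedule} with $n\ge0$ switches consists of times
$0=t_0\le\dots\le t_{n+1}=T$ and modes $j_0,\dots,j_n$. For fixed $\omega$ its
\emph{cost} is the number $w_0$ given by
\begin{equation}\label{eq.cost}
x_i=L^{j_i}_{t_{i+1}}-L^{j_i}_{t_i},\qquad w_n=1+x_n,\qquad
w_i=x_i+\gamma(w_{i+1})\quad(i<n).
\end{equation}
The \emph{pathwise loss} $\Lambda$ is the infimum of the costs of all schedules.
\end{defin}

By continuity, rational multiples of $T$ suffice as switching times. Hence
$\Lambda$ is an $\F_T$-measurable random variable with values in $[1,\infty)$. For
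$\alpha=0$ we have $w_0=1+\sum_ix_i+cn$, and for $\alpha=1$ we have
$w_0=\sum_i(1+c)^ix_i+(1+c)^n$.

\begin{lm}\label{lm.el}
Let $\alpha<1$, $q=1/(1-\alpha)$, $a>0$ and $\bar a=(1+a)^{1/q}-1$. Then for $w\ge1$,
\begin{gather}
w^{1/q}+\bar a\le(w+aw^\alpha)^{1/q}\le w^{1/q}+a,\label{eq.el1}\\
w^\alpha\le aw+a^{1-q}.\label{eq.el2}
\end{gather}
In particular, $(1+\bar cn)^q\le\gamma^n(1)\le(1+cn)^q$. Moreover, a random variable
$\chi\ge1$ satisfies $I_\alpha(\chi)<\infty$ if and only if
$\sum_nP(\chi^{1/q}\ge an)^{1/q}<\infty$.
\end{lm}
\begin{proof}
Put $x=w^{-1/q}\in(0,1]$. By concavity, $1+\bar ax\le(1+ax)^{1/q}\le1+ax$.
Multiplying by $w^{1/q}$ gives \eqref{eq.el1}. If $w\ge a^{-q}$, then
$w^\alpha\le aw$, and otherwise $w^\alpha\le a^{1-q}$. Finally,
$I_\alpha(\chi)=q\int_1^\infty P(\chi^{1/q}>y)^{1/q}\,dy$, and the integrand is
monotone.
\end{proof}

Given numbers $1\le\theta_0\le\theta_1\le\dots$, we define stopping times by
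$\tau_0=0$ and
\[
\tau^j_n=\inf\{t\in[\tau_n,T]:L^j_t-L^j_{\tau_n}\ge\theta_n\},\qquad
\tau_{n+1}=\max_j\tau^j_n .
\]
We call $[\tau_n,\tau_{n+1})\cap[0,T]$ the $n$-th \emph{phase}. Let $n(t)$ be the
index of the phase containing $t$, and let $N=n(T)$. Since $N\le L^1_T$, it is finite.

\begin{lm}\label{lm.ph}
For every integer $0\le u\le N$,
\[
\Lambda\ge\min\{\gamma^{N-u}(1),\ \theta_0+\dots+\theta_u\}.
\]
\end{lm}
\begin{proof}
By \eqref{eq.cost}, a schedule with $n$ switches costs at least $\gamma^n(1)$ and at
least $\sum_ix_i$. If $n<N-u$, then at least $u+1$ of the intervals
$(\tau_i,\tau_{i+1})$, $i<N$, contain no switching time. On such an interval the
schedule stays in one mode and loses at least $\theta_i$.
\end{proof}

\section{Systems of BSDEs with non-integrable losses}\label{sec3}

We use the following assumptions. The first three are taken from \cite{Top}.
\begin{itemize}
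\item[(B1)] $\xi$ is $\F_T$-measurable and integrable, and $V$ is adapted and
c\`adl\`ag with $V_0=0$ and $E|V|_T<\infty$.
\item[(B2)] $H:[0,T]\times\R^d\to\R^d$ is continuous and nondecreasing in $y$, and
$H^j$ does not depend on $y^j$. The process $U$ is adapted and c\`adl\`ag, and
$H_T(\xi)\le\xi\le U_T$.
\item[(M)] $H(U)\le X\le U$ for some process $X$ whose components are differences of
c\`adl\`ag supermartingales of class D.
\item[(B3)] $H^j_t(y)\ge h(y^k)$ for all $t,y$ and $k\ne j$.
\end{itemize}
Condition (B3) says that switching is no more expensive than in \eqref{eq.H}.

\begin{defin}
A \emph{solution} of $\ors(\xi,f+dV,H,U)$ is a quadruple $(Y,M,K,A)$ of adapted
c\`adl\`ag $\R^d$-valued processes such that $Y$ is of class D, $M$ is a local
martingale with $M_0=0$, the $K^j,A^j$ are predictable increasing processes, and
\eqref{eq.sys} holds with $f^j(s,Y_s)$ in place of $-\ell^j_s$.
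\end{defin}

We need the following special case of \cite[Theorem 3.7]{Top}.

\begin{tw}[Topolewski]\label{tw.top}
Assume {\em (B1), (B2), (M)}. Let $f^j(t,y)=f^j(t,y^j)$ be progressively measurable,
continuous and nonincreasing in $y^j$, with $\int_0^T|f^j(s,y)|\,ds<\infty$ a.s.\ for
every $y$. Suppose that there is a real c\`adl\`ag process $B$ such that, for every
$j$, $B+V^j$ is a submartingale of class {\em D} and
\[
B\le U^j,\qquad B_T\le\xi^j,\qquad f^j(\cdot,B)=0 .
\]
Then $\ors(\xi,f+dV,H,U)$ has a solution.
\end{tw}

Indeed, conditions (A1)--(A5) and (A7) of \cite{Top} are immediate. The subsolution
required in (A6) is $B\one$. Its reflection term is zero, and its $j$-th finite
variation term is $V^j$ minus the compensator of $B+V^j$.

We will apply this theorem to a generator in which the loss is turned off below a
suitable process $B$, and then show that the solution stays where the loss is fully
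on. To construct $B$, take $\{\theta_n\}$ as in Section \ref{sec2} and numbers
$\lambda_n\ge1$, $b_n\ge0$ such that
\begin{equation}\label{eq.lin}
\gamma(w)\le\lambda_nw+b_n,\qquad w\ge1,\ n\ge0 .
\end{equation}
Let $\zeta$ be an integrable $\F_T$-measurable random variable such that, with
$S_t=E(\zeta|\F_t)$,
\begin{equation}\label{eq.zeta}
\zeta\ge1+|V|_T+(\xi^j)^-,\qquad S_t\ge1+|V|_t+(U^j_t)^-
\end{equation}
for all $j,t$. Such a $\zeta$ exists under (B1) and (M). Indeed, by the Doob--Meyer
theorem $X$ is the sum of a martingale and a process $\widetilde V$ of integrable
variation, and one can take
$\zeta=1+|V|_T+|\widetilde V|_T+\sum_j(|\xi^j|+|X^j_T|)$. Finally, put
\[
\Pi_n=\prod_{i=0}^{n-1}\prod_{k=1}^{d-1}\Big(1+\frac{\lambda_i-1}k\Big),\qquad
\Xi=\Pi_{N+1}\zeta+d\sum_{n=0}^N\Pi_{n+1}(\theta_n+b_n).
\]
When $E\Xi<\infty$, we set
\[
G_t=E(\Xi|\F_t)/\Pi_{n(t)} .
\]
This is a positive martingale multiplied by a bounded, adapted, nonincreasing
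c\`adl\`ag process. Hence $G$ is a supermartingale of class D. Moreover,
$G\ge S\ge1$.

\begin{lm}\label{lm.apr}
Assume that $E\Xi<\infty$. Let $W$ be an adapted c\`adl\`ag process such that for
all $j,k$,
\[
1\le W^j\le2G,\qquad W^j\le\gamma(W^k),\qquad W^j_T\le\zeta,
\]
and for all stopping times $\sigma\le\tau\le T$,
\begin{equation}\label{eq.sub}
W^j_\sigma\le E(W^j_\tau+L^j_\tau-L^j_\sigma\,|\,\F_\sigma).
\end{equation}
Then $W^j\le G$ for every $j$.
\end{lm}
\begin{proof}
Fix $t$, $j$ and $m\ge1$. We work on the event $\{t<\tau_m\}\in\F_t$, and put
$\eta=\tau_m\wedge T$ and $N'=N\wedge(m-1)$.

{\bf Step 1.} Call mode $k$ \emph{marked} at time $s$ if $\tau^k_{n(s)}\le s$. At
every time some mode is unmarked, and at the beginning of a phase all modes are. Fix
a sequence $\pi=(\pi_1,\dots,\pi_{md})$ of orderings of the modes, and consider the
following strategy on $[t,\eta]$. It starts in mode $j$ and moves as soon as its
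current mode is marked. Its $i$-th move is to the first unmarked mode in the order
$\pi_i$. The moves occur at stopping times, and each new mode is measurable at the
time of the move.

A marked mode remains marked until the end of the phase. Therefore the number
$\nu_n$ of moves in phase $n$ is at most $d-1$, and the running loss of the strategy
in that phase is at most $d\theta_n$. Put $Q_n=\prod_{i=n(t)}^n\lambda_i^{\nu_i}$. We
apply \eqref{eq.sub} to the current mode between consecutive moves. At a move from
$k$ to $k'$ in phase $n$ we use $W^k\le\lambda_nW^{k'}+b_n$, which follows from
\eqref{eq.lin}. After finitely many applications we get
\begin{equation}\label{eq.iter}
W^j_t\le E\Big(Q_{N'}\big(\zeta\ind{\{N<m\}}+2G_\eta\ind{\{N\ge m\}}\big)
+d\sum_{n=n(t)}^{N'}Q_n(\theta_n+b_n)\,\Big|\,\F_t\Big).
\end{equation}

{\bf Step 2.} Fix $\omega$, and let the $\pi_i$ be independent and uniformly
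distributed. For a given phase $n$ put $e_0=1$ and
$e_k=\prod_{i=1}^k(1+(\lambda_n-1)/i)$. This sequence is nondecreasing and satisfies
\begin{equation}\label{eq.e}
e_k=\frac{\lambda_n}k\sum_{i=0}^{k-1}e_i .
\end{equation}
Suppose that a move is made in phase $n$ when $k$ modes are unmarked. Let $\nu'$
count this move and the later moves of the phase. We claim that, given the earlier
moves, the mean of $\lambda_n^{\nu'}$ is at most $e_k$.

List the unmarked modes $k'$ in increasing order of $\tau^{k'}_n$, breaking ties
arbitrarily. The number $i$ of modes which follow the chosen one in this list is
uniform on $\{0,\dots,k-1\}$. If $i=0$, there is no further move in the phase. If
$i\ge1$ and there is a further move, at most $i$ modes are unmarked when it is made.
The claim follows from \eqref{eq.e} by induction on $k$.

At the first move of a phase at most $d-1$ modes are unmarked. Hence the mean of
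$\lambda_n^{\nu_n}$, given the moves of the earlier phases, is at most
$e_{d-1}=\Pi_{n+1}/\Pi_n$. Consequently, the mean of $Q_n$ is at most
$\Pi_{n+1}/\Pi_{n(t)}$.

{\bf Step 3.} In \eqref{eq.iter} only the $Q_n$ depend on $\pi$. On the event
$\{N\ge m\}\in\F_\eta$ we have $\Pi_mG_\eta=E(\Xi|\F_\eta)$. Averaging
\eqref{eq.iter} over the finitely many $\pi$ therefore gives
\[
\Pi_{n(t)}W^j_t\le E(\Xi+2\,\Xi\ind{\{N\ge m\}}\,|\,\F_t)
\qquad\text{on }\{t<\tau_m\}.
\]
Letting $m\to\infty$ and using right continuity proves the lemma.
\end{proof}

\begin{stw}\label{stw.ex}
Assume {\em (B1)--(B3), (M)}, and let $\ell$ be a loss process. If $E\Xi<\infty$ for
some choice of $\theta_n,\lambda_n,b_n,\zeta$ as above, then \eqref{eq.sys} has a
solution.
\end{stw}
\begin{proof}
{\bf Step 1.} Put
\[
B=|V|-G,\qquad f^j(t,y)=-\ell^j_t\min\{(y^j-B_t)^+,1\}.
\]
Since $|V|+V^j$ is increasing, $B+V^j$ is a submartingale of class D. By
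\eqref{eq.zeta} and $G\ge S$, we have $B\le U^j$ and $B_T\le\xi^j$. Theorem
\ref{tw.top} thus gives a solution $(Y,M,K,A)$ of $\ors(\xi,f+dV,H,U)$. It satisfies
\[
Y^j=Y^j_0+F^j-V^j-K^j+A^j+M^j,\qquad F^j_t=-\int_0^tf^j(s,Y_s)\,ds,
\]
and $0\le dF^j\le dL^j$. It suffices to show that $Y^j\ge B+1$, because then
$F^j=L^j$.

{\bf Step 2.} Let $Z=B-Y^j$. Then $Z+F^j+A^j\in\Sc$. The measure $dF^j$ is
absolutely continuous and carried by $\{Z<0\}$. The measure $dA^j$ is carried by
$\{Y^j_-=U^j_-\}\subset\{Z_-\le0\}$. Since $Z_T\le0$, Lemma \ref{lm.tan} gives
$Y^j\ge B$.

{\bf Step 3.} We check the assumptions of Lemma \ref{lm.apr} for
\[
W^j=(1+|V|-Y^j)\vee S .
\]
By Step 2, $1\le W^j\le1+G\le2G$, and by \eqref{eq.zeta}, $W^j_T=\zeta$. For $k\ne j$,
condition (B3) and the bound $1+(Y^k)^-\le W^k$ yield
\[
1+|V|-Y^j\le1+|V|-Y^k+c(1+(Y^k)^-)^\alpha\le\gamma(W^k).
\]
Since also $S\le W^k\le\gamma(W^k)$, we get $W^j\le\gamma(W^k)$.

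Now let $Z=1+|V|-Y^j-S$, so that $W^j=S+Z^+$. Then $Z+L^j+A^j\in\Sc$, and by
\eqref{eq.zeta} the measure $dA^j$ is carried by $\{Z_-\le0\}$. Since $S$ is a
martingale, Lemma \ref{lm.tan} gives \eqref{eq.sub}. By Lemma \ref{lm.apr},
$1+|V|-Y^j\le G$, that is, $Y^j\ge B+1$.
\end{proof}

\begin{tw}\label{tw.ex}
Assume {\em (B1)--(B3), (M)}, and let $\ell$ be a loss process. Then \eqref{eq.sys}
has a solution in each of the following cases.
\begin{enumerate}
\item[\rm(i)] $0\le\alpha<1$ and $I_\alpha(\Lambda)<\infty$.
\item[\rm(ii)] $\alpha=1$, $E\Lambda^{p_*}<\infty$, and the random variables $|V|_T$,
$(\xi^j)^-$ and $\sup_t(U^j_t)^-$, $j=1,\dots,d$, have finite moments of order
$\sqrt{p_*}$.
\end{enumerate}
\end{tw}
\begin{proof}
In both cases we verify the assumption of Proposition \ref{stw.ex}.

(i) Let $q=1/(1-\alpha)$ and $\theta_n=(n+1)^{q-1}$. Lemma \ref{lm.ph} with
$u=\lfloor N/2\rfloor$ and Lemma \ref{lm.el} give $N^q\le C\Lambda$. By the last
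assertion of Lemma \ref{lm.el}, the decreasing sequence
\[
\varepsilon_n=P(N\ge n)^{1/q}+2^{-n}
\]
is summable. In particular $(n+1)\varepsilon_n\le C$, so that
$\theta_n\le C\varepsilon_n^{1-q}$. By \eqref{eq.el2}, condition \eqref{eq.lin} holds
with $\lambda_n=1+c\varepsilon_n$ and $b_n=c\varepsilon_n^{1-q}$. For this choice
$\sup_n\Pi_n<\infty$. Hence, for any integrable $\zeta$ satisfying \eqref{eq.zeta},
\[
E\Xi\le C\Big(E\zeta+\sum_nP(N\ge n)\varepsilon_n^{1-q}\Big)
\le C\Big(E\zeta+\sum_n\varepsilon_n\Big)<\infty .
\]

(ii) Put $\lambda=1+c$ and $z=\sqrt\kappa$. Take $\lambda_n=\lambda$, $b_n=0$,
$\theta_n=\lambda^{zn}$ and
\[
\zeta=1+|V|_T+\sum_j\big((\xi^j)^-+\sup_t(U^j_t)^-\big).
\]
Then $\Pi_n=\lambda^{z^2n}$. Lemma \ref{lm.ph} with $u=\lfloor N/(1+z)\rfloor$ gives
$\Lambda\ge\lambda^{zN/(1+z)-z}$. Therefore, using Young's inequality in the last
step,
\[
\Xi\le C\big(\lambda^{z^2N}\zeta+\lambda^{z(1+z)N}\big)
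\le C\big(\Lambda^{z(1+z)}\zeta+\Lambda^{(1+z)^2}\big)
\le C\big(\zeta^{1+z}+\Lambda^{(1+z)^2}\big).
\]
The right-hand side is integrable because $1+z=\sqrt{p_*}$.
\end{proof}

For bounded costs the condition is also necessary. The next theorem covers
$H^j_t(y)=\max_{k\ne j}(y^k-c^{j,k}(t))$ with continuous, strictly positive functions
$c^{j,k}$.

\begin{tw}\label{tw.iff}
Assume {\em (B1), (B2), (M)}, and suppose that for some $0<c_0\le c$ and all $j,t,y$,
\[
\max_{k\ne j}y^k-c\le H^j_t(y)\le\max_{k\ne j}y^k-c_0 .
\]
Let $\ell$ be a loss process and $\Lambda$ its pathwise loss for $\alpha=0$. Then
\eqref{eq.sys} has a solution if and only if $E\Lambda<\infty$.
\end{tw}
\begin{proof}
Sufficiency is Theorem \ref{tw.ex}(i). Conversely, let $(Y,M,K,A)$ be a solution, and
put $Y^*=\max_kY^k$ and $\sigma_0=0$. If $\sigma_n\le T$, let $j_n$ be the least index
with $Y^{j_n}_{\sigma_n}=Y^*_{\sigma_n}$, and let
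\[
\sigma_{n+1}=\inf\{t\in(\sigma_n,T]:Y^*_t-Y^{j_n}_t\ge c_0/2\}.
\]
If $\sigma_{n+1}\le T$, some component of $Y_{\sigma_{n+1}}-Y_{\sigma_n}$ has modulus at
least $c_0/4$. Since $Y$ is c\`adl\`ag, $\nu_t=\#\{n\ge1:\sigma_n\le t\}$ is finite. For
$t\in(\sigma_n,\sigma_{n+1}\wedge T]$ we have
\[
Y^{j_n}_{t-}\ge Y^*_{t-}-c_0/2>H^{j_n}_t(Y_{t-}),
\]
so $dK^{j_n}$ vanishes on this interval. Let $a$ be the predictable process equal to
$j_n$ there. Put $L^a=\sum_j\int_0^\cdot\ind{\{a_s=j\}}\,dL^j_s$, and define the local
martingale $M^a$ in the same way. We add up the equations for $Y^{j_n}$ on the
successive intervals. Since $A$ is increasing and
$Y^{j_n}_{\sigma_n}-Y^{j_{n-1}}_{\sigma_n}\ge c_0/2$, we obtain
\[
L^a_t+\tfrac12c_0\nu_t\le Y^*_t-Y^*_0+|V|_T-M^a_t .
\]
As $Y$ is of class D, localization of $M^a$ and Fatou's lemma give
$E(L^a_T+\nu_T)<\infty$. Finally, $\Lambda\le1+L^a_T+c\nu_T$.
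\end{proof}

\begin{ex}
Let $d=2$ and let $\chi\ge0$ be $\F_0$-measurable with $E\chi=\infty$. Put
$\ell^1=\chi\ind{[0,T/2)}$ and $\ell^2=\chi\ind{[T/2,T]}$. Then
$EL^1_T=EL^2_T=\infty$, whereas $\Lambda\le1+c$.
\end{ex}

\section{Switching problem and non-existence of solutions}\label{sec4}

Throughout this section $H$ is given by \eqref{eq.H}, and $\xi=0$, $V=0$, $U=0$. With
these data we call \eqref{eq.sys} the \emph{model system}. They satisfy (B1)--(B3),
(M) and the moment assumptions on $\xi,V,U$ in Theorem \ref{tw.ex}(ii). A
\emph{generalized solution} is defined like a solution, except that $Y$ need not be of
class D. Since $\gamma$ is concave, the closed set
\[
\Oc=\{w\in[1,\infty)^d:w^j\le\gamma(w^k)\text{ for all }j,k\}
\]
is convex.

\begin{lm}\label{lm.comp}
Let $(Y,M,K,A)$ be a generalized solution of the model system. Let $R$ be a bounded
adapted c\`adl\`ag process with values in $\Oc$ such that $R_T=\one$ and
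$R^j+L^j\in\Sc$ for all $j$. Then $\one-Y\ge R$.
\end{lm}
\begin{proof}
Put $\bar R=R-\one$, and choose $b\ge c$ with $\bar R\le b\one$. The function
$g(x)=\gamma(1+x)-1=-h(-x)$ is increasing and concave on $[0,\infty)$, and $g(0)=c$.
Suppose that $-Y\ge\vartheta\bar R$ for some $\vartheta\in[0,1]$. This is true for
$\vartheta=0$, since $Y\le U=0$. Then
\[
-H^j(Y)\ge\min_{k\ne j}g(\vartheta\bar R^k)
\ge\vartheta\min_{k\ne j}g(\bar R^k)+(1-\vartheta)c\ge\vartheta'\bar R^j,
\]
where $\vartheta'=\vartheta+(1-\vartheta)c/b\le1$. The same holds for left limits. Hence,
with $Z=\vartheta'\bar R^j+Y^j$, the measure $dK^j$ is carried by $\{Z_-\le0\}$. Moreover,
$Z^+\le b$, $Z_T=0$ and
\[
Z+K^j=Y^j_0+\vartheta'(\bar R^j+L^j)+(1-\vartheta')L^j+A^j+M^j\in\Sc .
\]
By Lemma \ref{lm.tan}, $-Y\ge\vartheta'\bar R$. Since
$1-\vartheta'=(1-c/b)(1-\vartheta)$, iteration proves the lemma.
\end{proof}

From now on we assume that there is an $\Fb$-Brownian motion. Our examples are
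mixtures of bounded loss processes, which we call trials. A trial consists of steps.
In step $i$ the modes outside a random set $\Gamma_i$ suffer a large loss.

Let $\Gamma_1=\{1,\dots,d-1\}$. If $\Gamma_i$ has at least two elements, we get
$\Gamma_{i+1}$ by deleting one of them, chosen uniformly given the past. If $\Gamma_i$
has one element, $\Gamma_{i+1}$ is its complement. The cardinalities $d_i=\#\Gamma_i$ run
periodically through $d-1,\dots,1$, and
\begin{equation}\label{eq.leave}
P(j\notin\Gamma_{i+1}\,|\,\Gamma_1,\dots,\Gamma_i)=1/d_i\qquad\text{on }\{j\in\Gamma_i\}.
\end{equation}
The steps $i$ with $\lceil i/(d-1)\rceil=n$ form the $n$-th \emph{round}. The sets of a
round have a common element, which we call its \emph{survivor}.

\begin{defin}
A \emph{trial} is given by an integer $m\ge2$ and numbers
$1=P_1\ge\dots\ge P_m>0$ and $v_1,\dots,v_m\ge1$ such that
\begin{equation}\label{eq.trial}
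P_i(v_i-1)\le P_{i+1}\Big(v_{i+1}-1+\frac c{d_i}v_{i+1}^\alpha\Big),\qquad i<m .
\end{equation}
We call $v_1$ its \emph{value}.
\end{defin}

Let $\nu\in\{1,\dots,m\}$ be independent of $\{\Gamma_i\}$, with $P(\nu\ge i)=P_i$. Put
$\G_i=\sigma(\Gamma_1,\dots,\Gamma_i,\nu\wedge i)$. We define $\G_i$-measurable vectors
$r_i\in\Oc$ and $l_i\ge0$ by
\[
r^j_i=\begin{cases}v_i,&\nu\ge i,\ j\in\Gamma_i,\\
\gamma(v_i),&\nu\ge i,\ j\notin\Gamma_i,\\ 1,&\nu<i,\end{cases}
\qquad
l^j_i=\begin{cases}0,&j\in\Gamma_i\text{ and }i<m,\\
r^j_i-1,&\text{otherwise},\end{cases}
\]
and we put $r_{m+1}=\one$. Note that $l_i=0$ on $\{\nu<i\}$. We have
\begin{equation}\label{eq.bell}
r^j_i\le l^j_i+E(r^j_{i+1}|\G_i),\qquad i\le m .
\end{equation}
This is clear when $l^j_i=r^j_i-1$. In the remaining case $i<m$, $\nu\ge i$ and
$j\in\Gamma_i$, and then by \eqref{eq.leave} inequality \eqref{eq.bell} is the same as
\eqref{eq.trial}.

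To realize the trial in $\Fb$, divide $[T/2,T]$ into $2m-1$ equal intervals. On interval
number $2i-1$ let $\ell$ be constant with integral $l_i$, and elsewhere in $[0,T]$ let
$\ell=0$. The Brownian increment over interval number $2i$ is used to draw
$(\Gamma_{i+1},\nu\wedge(i+1))$ from its conditional law given $\G_i$. The result is a
bounded loss process independent of $\F_{T/2}$. Its pathwise loss is called the pathwise
loss of the trial.

\begin{lm}\label{lm.mix}
Consider trials with values $v^{(k)}$ and pathwise losses $\Lambda^{(k)}$, $k\ge1$. Let
$\mu_k\ge0$ satisfy $\sum_k\mu_k\le1$ and $\sum_k\mu_kv^{(k)}=\infty$. Then there is a loss
process for which the model system has no generalized solution and
\[
P(\Lambda>x)=\sum_k\mu_kP(\Lambda^{(k)}>x),\qquad x\ge1 .
\]
\end{lm}
\begin{proof}
Let $\ell^{(k)}$ be the loss process of the $k$-th trial. Let $\iota\in\{0,1,\dots\}$ be a
function of the Brownian increment over $[0,T/2]$ with $P(\iota=k)=\mu_k$ for $k\ge1$. Put
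$\ell=\sum_{k\ge1}\ind{\{\iota=k\}}\ell^{(k)}$. The formula for the tail follows by
independence, since $\Lambda=1$ on $\{\iota=0\}$.

For the $k$-th trial define $R^{(k)}$ on $[T/2,T]$ as follows. On interval number $2i-1$ it
moves linearly from $r_i$ to $E(r_{i+1}|\G_i)$. On interval number $2i$ it is the martingale
$E(r_{i+1}|\F_t)$, which leads from $E(r_{i+1}|\G_i)$ to $r_{i+1}$. Fix $k_0$ and put
\[
R_t=\one+\sum_{k=1}^{k_0}\ind{\{\iota=k\}}(R^{(k)}_t-\one)\quad(t\ge T/2),\qquad
R_t=E(R_{T/2}|\F_t)\quad(t<T/2).
\]
This process is bounded, $R_T=\one$, and $R$ takes values in $\Oc$ by convexity. By
\eqref{eq.bell}, $R^j+L^j\in\Sc$. By Lemma \ref{lm.comp}, a generalized solution would
satisfy
\[
1-Y^1_0\ge R^1_0\ge\sum_{k=1}^{k_0}\mu_kv^{(k)}
\]
for every $k_0$, which is impossible.
\end{proof}

\begin{tw}\label{tw.main}
Let $d\ge2$ and $c>0$, and suppose that there is an $\Fb$-Brownian motion.
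\begin{enumerate}
\item[\rm(i)] Let $0<\alpha<1$, and let $\chi\ge1$ be a random variable with
$I_\alpha(\chi)=\infty$. Then there is a loss process such that
$P(\Lambda>x)\le P(\chi>x)$ for all $x\ge1$ and the model system has no solution.
\item[\rm(ii)] Let $\alpha=1$. Then there is a loss process such that
$E\Lambda^p<\infty$ for all $0<p<p_*$ and the model system has no solution.
\end{enumerate}
In both cases there is not even a generalized solution.
\end{tw}
\begin{proof}
(i) Let $q=1/(1-\alpha)$ and $P_i=P(\chi\ge\gamma^{i-1}(1))$. By Lemma \ref{lm.el},
$P_i\ge P(\chi^{1/q}\ge(1+c)i)$ and $\sum_iP_i^{1/q}=\infty$. In particular all $P_i$ are
positive. Given $m$, put $v_m=1$ and define $v_{m-1},\dots,v_1\ge1$ by equality in
\eqref{eq.trial}. With $a=c/(d-1)$ we have
$P_iv_i\ge P_{i+1}(v_{i+1}+av_{i+1}^\alpha)$. By \eqref{eq.el1},
\[
(P_iv_i)^{1/q}\ge(P_{i+1}v_{i+1})^{1/q}+\bar aP_{i+1}^{1/q}.
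\]
Hence $v_1^{1/q}\ge\bar a\sum_{i=2}^mP_i^{1/q}$, which tends to infinity with $m$.

A schedule which is in $\Gamma_i$ during each step $i\le\nu$ needs at most $\nu-1$ switches.
It has no running loss, even in step $m$, because $v_m=1$. So the pathwise loss of the trial
is at most $\gamma^{\nu-1}(1)$. Given $x\ge1$, let $i$ be the least index with
$\gamma^{i-1}(1)>x$. Then
\[
P(\gamma^{\nu-1}(1)>x)=P(\nu\ge i)\le P_i\le P(\chi>x).
\]
It remains to apply Lemma \ref{lm.mix} to such trials with $v^{(k)}\ge2^k$ and
$\mu_k=2^{-k}$.

(ii) We first show that for fixed $0<p<p_*$ there are trials for which $E\Lambda^p/v_1$ is
arbitrarily small. In Steps 1--3, $\Lambda$ is the pathwise loss of a trial, and the
constants $C$ depend only on $d,c,p$.

{\bf Step 1.} Put $\lambda=1+c$. Choose $\varepsilon\in(0,1)$ so small that
\[
\delta:=p(1+p_*)^\varepsilon/p_*<1 .
\]
Let $b>0$, let $n_0\ge2$ be an integer, and set $m=(d-1)n_0$ and
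$s_n=bn^{1-\varepsilon}$ for $n\ge0$. For a step $i$ of round $n$ define
\[
v_i=\lambda^{s_n},\qquad
P_i=\frac{v_1}{v_i}\prod_{k=1}^{i-1}\Big(1+\frac c{d_k}\Big)^{-1}.
\]
The $P_i$ decrease from $P_1=1$, and $P_iv_i=P_{i+1}v_{i+1}(1+c/d_i)$. Hence
\eqref{eq.trial} holds. By \eqref{eq.p}, the product of the factors $1+c/d_k$ over a round
is $\lambda^\kappa$. Thus for a step $i$ of round $n$,
\begin{equation}\label{eq.prob}
P(\nu=i)\le P_i\le Cv_1\lambda^{-(\kappa n+s_n)} .
\end{equation}
Also, $l^j_i\le\lambda^{1+s_n}$ for all $j$.

{\bf Step 2.} Suppose that $\nu<m$ and that step $\nu$ lies in round $n$. For an integer
$0\le u\le n$ consider the following schedule. It stays in one mode during the first $u$
rounds. Just before each of the rounds $u+1,\dots,n$ it switches to the survivor of that
round. It has no running loss after round $u$, so
\[
\Lambda\le(d-1)u\lambda^{1+s_u}+\lambda^{n-u}\le Cn\lambda^{\max\{s_u,\,n-u\}} .
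\]
Put $z=s_n/n$. If $z\ge p_*$, we take $u=0$ and get $\max\{s_u,n-u\}=n\le s_n/p_*$. If
$z<p_*$, we take $u=\lfloor n/(1+z)\rfloor$ and get
\[
n-u\le1+\frac{zn}{1+z},\qquad
s_u\le\frac{s_n}{(1+z)^{1-\varepsilon}}\le(1+p_*)^\varepsilon\frac{zn}{1+z}.
\]
The identity
\[
(\kappa+z)(1+z)-p_*z=(z-\sqrt\kappa\,)^2
\]
shows that $zn/(1+z)\le(\kappa n+s_n)/p_*$. In both cases we conclude that
\begin{equation}\label{eq.off}
\Lambda^p\le Cn^p\lambda^{\delta(\kappa n+s_n)} .
\end{equation}

{\bf Step 3.} If $\nu=m$, a schedule without switches gives
$\Lambda\le Cn_0\lambda^{s_{n_0}}$. Combining this with \eqref{eq.prob}, \eqref{eq.off} and
the bound $s_n\ge b$ for $n\ge1$, we obtain
\[
\frac{E\Lambda^p}{v_1}\le
C\lambda^{-(1-\delta)b}\sum_{n=1}^\infty n^p\lambda^{-(1-\delta)\kappa n}
+Cn_0^p\,\lambda^{(p-1)bn_0^{1-\varepsilon}-\kappa n_0}.
\]
The first term does not depend on $n_0$ and tends to $0$ as $b\to\infty$. For fixed $b$ the
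second term tends to $0$ as $n_0\to\infty$. Hence the ratio can be made arbitrarily small.

{\bf Step 4.} Let $p_k=p_*-1/k$. For each $k\ge1$ choose a trial with
$E(\Lambda^{(k)})^{p_k}\le2^{-k}v^{(k)}$, and put $\mu_k=1/v^{(k)}$. Since
$\Lambda^{(k)}\ge1$, we have $\mu_k\le2^{-k}$. Lemma \ref{lm.mix} gives a loss process
without generalized solution such that
\[
E\Lambda^p\le1+\sum_k\mu_kE(\Lambda^{(k)})^p .
\]
Every term of the series is finite, and the $k$-th term is at most $2^{-k}$ once $p_k\ge p$.
So $E\Lambda^p<\infty$ for all $0<p<p_*$.
\end{proof}

\begin{rem}\label{rem.log}
Let $0<\alpha<1$ and $\beta\ge0$. The condition $E\Lambda\log^\beta(e+\Lambda)<\infty$
guarantees a solution of the model system if and only if $\beta>\alpha/(1-\alpha)$. Indeed,
by H\"older's inequality,
\[
I_\alpha(\Lambda)\le\Big(\int_1^\infty P(\Lambda>x)\log^\beta(e+x)\,dx\Big)^{1-\alpha}
\Big(\int_1^\infty\frac{dx}{x\log^{\beta(1-\alpha)/\alpha}(e+x)}\Big)^\alpha ,
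\]
so Theorem \ref{tw.ex}(i) applies for such $\beta$. For the other $\beta$, use Theorem
\ref{tw.main}(i) with
\[
P(\chi>x)=x^{-1}(\log x\,\log\log x)^{-1/(1-\alpha)}\qquad\text{for large }x .
\]
\end{rem}

\begin{wn}
Let $0<\alpha\le1$ and let $\Fb$ be a Brownian filtration. There is a loss process for which
the model system has no solution in $\Fb$, but has a solution in the filtration equal to
$\F_T$ at all times.
\end{wn}
\begin{proof}
By Theorem \ref{tw.main} and Remark \ref{rem.log}, there is a loss process with
$E\Lambda<\infty$ and no solution in $\Fb$. We now work in the constant filtration, where
local martingales are constant in time. Put $\Omega_n=\{n\le\sum_jL^j_T<n+1\}$. By Theorem
\ref{tw.ex}, the model system with loss $\ell\ind{\Omega_n}$ has a solution. Using the $n$-th
solution on $\Omega_n$, we get a generalized solution $(Y,0,K,A)$ for $\ell$.

Let $W=\one-Y$, which takes values in $\Oc$. Lemma \ref{lm.tan}, applied to each of the above
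solutions with $Z=-Y^j$ and $J=A^j$, shows that $W^j+L^j$ is nondecreasing. For any schedule,
backward induction in \eqref{eq.cost} then gives $W^{j_i}_t\le w_i$ for
$t\in[t_i,t_{i+1}]$. Hence $\min_jW^j_t\le\Lambda$, and so
$1\le W^j_t\le\gamma(\Lambda)\le(1+c)\Lambda$ for all $j$ and $t$. Thus $Y$ is of class D.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLS} A.~Borodin, N.~Linial and M.~E.~Saks.
An optimal on-line algorithm for metrical task system.
{\em J. ACM}, {\bf 39} (1992), 745--763.

\bibitem{CR} J.-F.~Chassagneux and A.~Richou.
Obliquely reflected BSDEs. arXiv:1710.08989.

\bibitem{CK} M.~Chrobak and C.~Kenyon-Mathieu.
Competitiveness via doubling.
{\em ACM SIGACT News}, {\bf 37}(4) (2006), 115--126.

\bibitem{F} A.~Fiat, R.~M.~Karp, M.~Luby, L.~A.~McGeoch, D.~D.~Sleator and N.~E.~Young.
Competitive paging algorithms.
{\em J. Algorithms}, {\bf 12} (1991), 685--699.

\bibitem{HZ} S.~Hamad\`ene and J.~Zhang.
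Switching problem and related system of reflected backward SDEs.
{\em Stochastic Process. Appl.}, {\bf 120} (2010), 403--426.

\bibitem{HJ} B.~Hanouzet and J.-L.~Joly.
Convergence uniforme des it\'er\'es d\'efinissant la solution d'une in\'equation quasi
variationnelle abstraite.
{\em C. R. Acad. Sci. Paris S\'er. A}, {\bf 286} (1978), 735--738.

\bibitem{HT} Y.~Hu and S.~Tang.
Multi-dimensional BSDE with oblique reflection and optimal switching.
{\em Probab. Theory Related Fields}, {\bf 147} (2010), 89--121.

\bibitem{Kl} T.~Klimsiak.
Systems of quasi-variational inequalities related to the switching problem.
{\em Stochastic Process. Appl.}, doi:10.1016/j.spa.2018.04.008; arXiv:1609.02221.

\bibitem{KS} U.~Krengel and L.~Sucheston.
Semiamarts and finite values.
{\em Bull. Amer. Math. Soc.}, {\bf 83} (1977), 745--747.

\bibitem{Pr} P.~Protter.
{\em Stochastic Integration and Differential Equations.} 2nd ed.
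(Springer-Verlag, 2004).

\bibitem{TZK} S.~Tang, W.~Zhong and H.~K.~Koo.
Optimal switching of one-dimensional reflected BSDEs and associated multidimensional BSDEs
with oblique reflection.
{\em SIAM J. Control Optim.}, {\bf 49} (2011), 2279--2317.

\bibitem{Top} M.~Topolewski.
Systems of BSDEs with oblique reflection and related optimal switching problems.
arXiv:1712.05391.

\end{thebibliography}
\end{document}
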